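# One Diffusion Model for Every Missing Pattern: Sharp Complexity of Imputation and Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion imputers are trained on simulated masks, and their guarantees weaken when the test pattern differs from those masks. Conditioning an unconditional model would avoid this shift, but it is intractable in general. We show that for sequences its cost is governed by the information $W$ shared between past and future. Given an unconditional diffusion model with error $\varepsilon$, our algorithm imputes a sequence of length $H$ with average total variation error $2\varepsilon+\delta$, using $e^{2W}\mathrm{poly}(H/\delta)$ runs of the reverse process. This holds for every missing pattern and every missing-at-random mechanism. It requires only $L^2$-accurate scores, and no Gaussianity, log-concavity, mixing or moment assumption. The cost is polynomial for all hidden Markov models, with arbitrary emission densities in any dimension, and the resulting confidence regions involve no distribution shift coefficient. We also prove that the exponent $2W$ is optimal. For long sequences, no strategy for choosing training masks can lower it.

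## 1 Introduction

To impute a time series with honest uncertainty, one must sample the missing frames from their conditional law given the observed ones. Conditional diffusion models do this well in practice (Tashiro et al., 2021). They are trained by hiding parts of complete sequences according to a masking strategy.

Ye and Chen (2025) analyzed this procedure for diffusion transformers and Gaussian process data. Their error bound grows with condition numbers determined by the missing pattern. Their coverage bound also contains a coefficient that measures the shift between training and test inputs. They propose mixing several kinds of masks to reduce this shift, and leave open both heavy-tailed data and the optimal mixture.

There are $2^H$ patterns, so every mixture gives almost no weight to some of them. One could instead train on the single mask that hides everything, and condition at test time. However, if one-way functions exist, accurate unconditional scores do not permit efficient conditioning in general (Gupta et al., 2024a). The robust algorithm of Xun et al. (2025) assumes log-concavity, which already fails for a series that switches between two regimes. We therefore ask:

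> *When can one trained diffusion model impute every pattern efficiently?*
>
> *Can a better masking strategy reduce the cost?*

We answer both questions in terms of the cut information $W$, a version of the mutual information between the past and the future of the sequence.

- **Efficient Imputation for Every Pattern.** Theorem 1 turns any unconditional diffusion model into an imputer, using $e^{2W}\mathrm{poly}(H/\delta)$ reverse passes. The model's error is multiplied by 2, whatever the length, dimension, pattern or value of $W$. Theorem 2 extends this from time cuts to trees of cuts, which gives an analogue of the junction tree algorithm that needs no conditional independence.

- **Uncertainty Quantification.** Confidence regions built from the imputations have conditional coverage close to the nominal level on average, under every missing-at-random mechanism (Corollary 1).

- **Optimality over All Masking Strategies.** For every distribution of training masks on long sequences, some accurately trained network needs $e^{2W}/2-1$ evaluations to impute some pattern (Theorem 3). The mask that hides everything therefore attains the best worst-case exponent.

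**Notations.** Let $[t]=\{1,\dots,t\}$ and $S^c=[H]\setminus S$. We write $x_S$ for the frames indexed by $S$, and $g_S$ for the marginal of a function $g$ on those frames. For a measure $\mu$, put $\mu(G)=\int G\,d\mu$. Empty products equal one, and integrating over an empty set of frames has no effect.

## 2 Related Work

Statistical analyses of diffusion models bound the score error after training (Oko et al., 2023; Gupta et al., 2024b; Fu et al., 2025). Sampling analyses convert this error into accuracy of unconditional samples (Chen et al., 2023; Benton et al., 2024). Our results take the same error as input and give accuracy of imputation. The mismatch between training and test masks also arises in masked diffusion (Kim et al., 2026).

The simplest way to condition at test time is the replacement method, which clamps the observed coordinates to a noised copy of the data (Song et al., 2021). It is biased, and Aghapour et al. (2026) bound a bias of this kind by a conditional mutual information. Trippe et al. (2023) correct it with likelihood weights, which we also use. They and later authors resample along the noise levels (Cardoso et al., 2024; Strasman et al., 2026). We resample along the frames, and information then enters the running time instead of the bias.

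The closest complexity results are those of Gupta et al. (2024a) and Xun et al. (2025). The latter obtain polynomial time for strongly log-concave data from polynomially small $L^4$ score error. They also treat locally log-concave data given an additional coarse measurement. Our lower bound adapts the idea of Gupta et al. (2024a) of hiding the output of a hard function at a fine scale.

Several other tools have precedents. Definition 1 is a form of smooth max-information (Ciganović et al., 2014), and factorization (2) underlies directed information (Massey, 1990). Costs exponential in information appear in protocol compression (Braverman, 2012) and importance sampling (Chatterjee and Diaconis, 2018). Our weights modify the multiple-try construction (Liu et al., 2000) and are related to nested sequential Monte Carlo (Naesseth et al., 2015). Our tree recursion follows Lindsten et al. (2017). To our knowledge, the guarantee in terms of $W$, its constant-factor robustness and its sharp exponent are new.

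## 3 Imputation via Unconditional Diffusion Models

### 3.1 Imputation for Sequences with Bounded Cut Information

Let $X=(X_1,\dots,X_H)$ have frames in $\mathbb R^d$, law $P$ and density $p$. Put $D=dH$. A set $M\subseteq[H]$ of frames is missing, and $O=M^c$ is observed.

Given $X=x$, pattern $M$ has probability $\rho(M\mid x)$. We assume the data are *missing at random* (MAR): for every $x\in\mathbb R^D$ these probabilities sum to one, and $\rho(M\mid x)$ depends only on $x_O$. A fixed pattern is a special case. Our algorithm does not need to know $\rho$. An imputer with output law $\hat P(\cdot\mid M,x_O)$ has error
$$
\mathrm{Err}=\mathbb E\,\mathrm{TV}\big(P(\cdot\mid X_O),\,\hat P(\cdot\mid M,X_O)\big).
$$

**Definition 1.** Let $\mathcal S$ be a family of subsets of $[H]$. The law $P$ has *cut information at most $W\ge0$ at level $\beta$* on $\mathcal S$ if there are a function $0\le p_\beta\le p$ with $\int p_\beta\ge1-\beta$, and probability densities $a_S,b_S$, such that
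$$
p_\beta(x)\le e^W a_S(x_S)\,b_S(x_{S^c})\qquad\text{for all }S\in\mathcal S .
$$
Unless stated otherwise, $\mathcal S$ consists of the *time cuts* $[1],\dots,[H-1]$.

For example, it suffices that $\max_S\log\frac{p(X)}{p_S(X_S)p_{S^c}(X_{S^c})}\le W$ with probability $1-\beta$. The algorithm uses only the number $W$.

**Proposition 1.** *The following bounds hold.*

*(a) If past and future are independent given a variable with at most $R$ values, at each time cut, then $W=\log R$ at level $0$. This includes every hidden Markov model with $R$ states and arbitrary time-varying transitions and emission densities.*

*(b) Let $Y$ be a Markov chain in $\mathbb R^k$ with transition densities at most $C$, which stays in $[-B,B]^k$ with probability $1-\beta$. Let $X_t=Y_t$, or let the frames be drawn independently from emission densities given the $Y_t$. Then $e^W=\max\{1,C(2B)^k\}$ at level $\beta$.*

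*(c) If $X$ is Gaussian and every time cut has mutual information at most $I$, then $W=(\sqrt I+\sqrt{\log(H/\beta)})^2$ at level $\beta$.*

*(d) If $p$ has cut information $W$ at level $\beta$ and $p'\le Cp$ is a density, then $p'$ has cut information $W+\log C$ at level $C\beta$.*

In (b), a bounded moment of any fixed positive order gives $B=\mathrm{poly}(H/\beta)$, so heavy-tailed nonlinear state-space models are covered. In (c), a covariance $\mathrm{Cov}(X_i,X_j)=\varrho^{|i-j|}\Lambda$ gives $I=-\frac d2\log(1-\varrho^2)$ for every $\Lambda\succ0$. By (d), one may condition on an arbitrary event of constant probability. The class therefore contains laws with no Markov structure and no short description.

### 3.2 The Diffusion Model and Its Error

Fix $\omega\in(0,1]$ and noise levels $\sigma_k^2=\sigma_0^2(1+\omega)^k$ for $0\le k\le K$. Put $\Delta_k=\sigma_k^2-\sigma_{k-1}^2$ and $v_k=\Delta_k\sigma_{k-1}^2/\sigma_k^2$. A *path* is $z=(x^0,\dots,x^K)$, and $z_j$ denotes the path of frame $j$. Adding noise to the data gives the path density
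$$
\bar p(z)=p(x^0)\prod_{j=1}^H r(z_j),\qquad r(z_j)=\prod_{k=1}^K\mathcal N(x_j^k;\,x_j^{k-1},\Delta_kI).
$$

A score network $\hat{\mathbf s}$, such as a diffusion transformer, defines the usual reverse process
$$
x^K\sim\mathcal N(0,\sigma_K^2I),\qquad x^{k-1}\sim\mathcal N\big(x^k+\Delta_k\hat{\mathbf s}_k(x^k),\,v_kI\big).\tag{1}
$$
We assume only that $\hat{\mathbf s}$ is measurable. One *pass* of (1) costs $K$ network evaluations. Let $q$ be the density of the generated path, and define the *model error*
$$
\varepsilon=\mathrm{TV}(\bar p,q).
$$

Training controls this error. Let $p^{(k)}=p*\mathcal N(0,\sigma_k^2I)$, and define
$$
\varepsilon_{\rm score}^2=\sum_{k=1}^K\Delta_k\,\mathbb E_{p^{(k)}}\big\|\hat{\mathbf s}_k-\nabla\log p^{(k)}\big\|^2,
$$
$$
\varepsilon_{\rm sched}=\mathrm{TV}(p,p^{(0)})+\mathbb E\min\{1,\|X\|/\sigma_K\}+\tfrac12\sqrt{\omega D(1+K\omega)} .
$$

**Lemma 1.** $\varepsilon\le\varepsilon_{\rm score}/\sqrt2+\varepsilon_{\rm sched}$.

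Bounds of this kind are standard (Benton et al., 2024; Reeves and Pfister, 2025). Appendix A gives a proof that needs no moments. Since $K\omega\le4\log(\sigma_K/\sigma_0)$, the term $\varepsilon_{\rm sched}$ can be made arbitrarily small for every density $p$.

Our imputer maintains a *pool*, meaning a measure $\mu=\sum_iw_i\delta_{h_i}$ with finitely many atoms and positive weights. Each atom holds the paths of the frames processed so far.

> **Algorithm 1: Imputation by a Sweep over Frames**
>
> 1. Add forward noise to $x_O$ to obtain paths $y=(y_j)_{j\in O}$. Let $\mu$ be the unit mass on the empty prefix.
> 2. For $t=1,\dots,H$: if $t\in O$, append $y_t$ to every atom. Otherwise replace $\mu$ by $\mathrm{Grow}(\mu;[t-1],[t])$ from Algorithm 2.
> 3. Choose an atom $z_i$ with probability proportional to $w_i\,q(z_i)$. Return its component $x_M^0$.

## 4 Marginalizing the Future via Clamped Sampling

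A particle filter would weight a prefix by its marginal density under the model. The network does not supply this density, because it reads all frames at once.

However, the Gaussian transitions in (1) factor over frames. Define
$$
\ell_j(z)=\mathcal N(x_j^K;0,\sigma_K^2I)\prod_{k=1}^K\mathcal N\big(x_j^{k-1};\,x_j^k+\Delta_k\hat{\mathbf s}_{k,j}(x^k),\,v_kI\big),\qquad\ell_S=\prod_{j\in S}\ell_j .
$$
These functions are positive and bounded. For every $S$,
$$
q=\ell_S\,\ell_{S^c},\qquad\int\ell_S(z)\,dz_S=1\quad\text{for each fixed }z_{S^c}.\tag{2}
$$
The second identity follows by integrating out $x_S^0,x_S^1,\dots,x_S^K$ in this order.

Given paths $h$ of the frames in $S$, a *completion* of $h$ is a path $z$ with $z_S=h$ and with $z_{S^c}$ drawn from the density $\ell_{S^c}(h,\cdot)$. It is produced by one pass with the frames in $S$ clamped to $h$, and this pass also evaluates every $\ell_j(z)$. By (2), the variable $\ell_S(z)$ has mean $q_S(h)$.

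The next routine extends a pool from $S$ to $T\supseteq S$. It has integer parameters $N\ge1$ and $J\ge2$.

> **Algorithm 2: $\mathrm{Grow}(\mu;S,T)$, where $\mu=\sum_iw_i\delta_{h_i}$**
>
> 1. For each $i$, let $\psi_i$ be the average of $\ell_S$ over $J$ completions of $h_i$. Put $V=\sum_iw_i\psi_i$.
> 2. Repeat independently $N$ times:
>    - (a) Choose $i$ with probability $w_i\psi_i/V$.
>    - (b) Draw $J$ new completions of $h_i$. Select one, $z$, with probability proportional to $\ell_S$. Let $c$ be the sum of $\ell_S$ over the other $J-1$, and put $u=z_T$.
>    - (c) Set $z^{(1)}=z$, draw completions $z^{(2)},\dots,z^{(J)}$ of $u$, and compute
>    $$\varphi=\sum_{l=1}^J\frac{\ell_T(z^{(l)})}{\ell_S(z^{(l)})+c}.$$
>    - (d) Add $u$ to the output pool $\mu'$ with weight $V/(N\psi_i\varphi)$.

An input with $N_0$ atoms costs at most $(N_0+2N)J$ passes.

Informally, $\psi_i$ estimates $q_S(h_i)$ and $\varphi$ estimates $q_T(u)/q_S(h_i)$. Neither estimate need be accurate. The model may put mass of order $\varepsilon$ where completions never find it, and paying for that mass at every frame would cost $H\varepsilon$. The form of $\varphi$ avoids this loss: the weights are exactly unbiased, and the analysis needs only a lower bound on $\psi_i\varphi$.

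To state this, fix paths $u$ of the frames in $T$ and put $h=u_S$. Let $\mathbb P_u$ describe a *reference experiment* with three independent batches:

- $J$ completions of $h$, which define $\psi$;
- $J-1$ completions of $h$, which define $c$;
- $J$ completions $z^{(1)},\dots,z^{(J)}$ of $u$, which together with $c$ define $\varphi$.

For $\eta\in(0,1)$ and a probability density $a_T$ on the paths of $T$, put
$$
\theta(u)=\mathbb P_u\big(\psi\varphi<\tfrac14\eta^2a_T(u)\big).
$$
Let $\mu^+$ be the product of $\mu$ with Lebesgue measure on the paths of $T\setminus S$.

**Lemma 2 (One call of Grow).** *For a fixed input pool, $\mathbb E\mu'=\mu^+$. If $0\le G\le Ca_T$ and $\mu^+(G)<\infty$, then*
$$
\mathbb E\,|\mu'(G)-\mu^+(G)|\le2\mu^+(G\theta)+\sqrt{\frac{4C\,\mu(q_S)\,\mu^+(G)}{N\eta^2}} .
$$

**Lemma 3 (Completions find the data).** *Suppose that $0\le g\le q$, and that $g(z)\le e^Wa_U(z_U)b_U(z_{U^c})$ for $U\in\{S,T\}$ and probability densities $a_U,b_U$. If $J\ge8e^W/\eta^2$, then*
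$$
\int g(z)\,\theta(z_T)\,dz\le6\eta .
$$

Both lemmas are proved in Appendix B. Neither bound involves $\varepsilon$, $d$ or $K$.

## 5 Capturing the Conditional Distribution and Quantifying Uncertainty

For $\delta\in(0,1)$, choose
$$
\eta=\frac{\delta}{13H},\qquad J=\lceil8e^W/\eta^2\rceil,\qquad N=\lceil4e^W/\eta^4\rceil.\tag{3}
$$

**Theorem 1.** *Suppose $P$ has cut information at most $W$ at level $\beta$. For every score network and every MAR mechanism, Algorithm 1 uses $O(e^{2W}H^7/\delta^6)$ passes and satisfies*
$$
\mathrm{Err}\;\le\;2\varepsilon+\beta+\delta\;\le\;\sqrt2\,\varepsilon_{\rm score}+2\varepsilon_{\rm sched}+\beta+\delta .
$$
*For a fixed pattern consisting of $m\ge1$ gaps, one may call Grow once per gap. The assumption is then needed only at the time cuts bordering the gaps, and $m$ replaces $H$ in (3) and in the cost.*

The proof is in Appendix C.

The theorem separates the statistical and computational effects of the pattern. Statistically, any bound on the unconditional score error from $n$ training sequences becomes an imputation bound for all patterns, with no added factor of a condition number. The error $\varepsilon$ need not be small compared with $1/H$ or $e^{-W}$. Computationally, the bound depends on the number of gaps and the information at their borders, but not on their lengths.

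For hidden Markov data with $R$ states, the cost is $O(R^2H^7/\delta^6)$ passes in every dimension $d$. The algorithm never estimates the hidden states, and the network need not have Markov structure.

**Confidence Region Construction.** Given $(M,x_O)$, run Algorithm 1 independently $2Z$ times. Let $\hat x$ be the mean of the first $Z$ outputs. Sort the distances from $\hat x$ to the other $Z$ outputs, and take the $\lceil(1-\alpha)(Z+1)\rceil$-th smallest as a radius. If this index exceeds $Z$, the radius is infinite. Let $\widehat{\mathcal{CR}}$ be the closed ball around $\hat x$ with this radius.

**Corollary 1.** *Under the conditions of Theorem 1, if $M\neq\emptyset$ almost surely, then*
$$
\mathbb E\,\Big|\,\mathbb P\big(X_M\in\widehat{\mathcal{CR}}\mid M,X_O\big)-(1-\alpha)\Big|\le2\varepsilon+\beta+\delta+\frac1{Z+1}.
$$

**Beyond Time Order.** Spatial data may have no good linear order. Consider a rooted binary tree whose leaves are the frames, and identify each node with the set of leaves below it.

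**Theorem 2.** *Suppose $P$ has cut information at most $W$ at level $\beta$ on the nodes of a known binary tree. There is an algorithm that uses $O(e^{3W}H^{11}/\delta^{10})$ passes and has $\mathrm{Err}\le2\varepsilon+\beta+\delta$ for every score network and every MAR mechanism.*

For example, let the frames be emitted independently from an $R$-valued Markov random field of treewidth $k$. A tree decomposition gives a binary tree in which each cut is separated by one bag. The proof of Proposition 1(a) then gives $W=(k+1)\log R$. Theorem 2 thus includes the classical tractable case of Lauritzen and Spiegelhalter (1988), using an imperfect diffusion model in place of the potentials.

## 6 A Lower Bound for Every Masking Strategy

A masking strategy is a distribution $\pi$ over patterns. A conditional network takes $(M,x_O)$ as additional input. Let $\varepsilon_{\rm score}(M,x_O)$ be its score error for the law $P(\cdot\mid x_O)$. Training under $\pi$ controls the mean square of this error over $M\sim\pi$ and $X\sim P$.

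**Theorem 3.** *Let $w\ge1$ be an integer, $d=2w$, $W=w\log2$ and $\varepsilon_0\in(0,1/2]$. Let $H\ge2+16w/\varepsilon_0^2$, and let $\pi$ be any masking strategy. There are a schedule with $K=\mathrm{poly}(w,H,1/\varepsilon_0)$, a pattern $M^*$, and a finite family of pairs $(P,\hat{\mathbf s})$ with the following properties.*

*(i) Each $P$ has cut information at most $W$ at level $0$.*

*(ii) Each network has $\mathbb E_{M\sim\pi,\,X\sim P}\,\varepsilon^2_{\rm score}(M,X_O)\le\varepsilon_0^2$, and every conditional law has $\varepsilon_{\rm sched}\le\varepsilon_0$.*

*(iii) Suppose a randomized algorithm receives the observed frames and makes at most $Q$ network evaluations, at masks, inputs and noise levels of its choice. If it has $\mathrm{Err}\le1/2$ on $M^*$ for every pair in the family, then*
$$
Q\ge\tfrac12e^{2W}-1 .
$$

*If $\pi$ always hides every frame, the same conclusions hold for every $H\ge3$.*

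The proof is in Appendix D. One frame depends on $w$ bits from its left and $w$ bits from its right. Each time cut carries only $w$ bits, but explaining that frame requires a search over all $2w$.

**Remark 1.** Fix small $\varepsilon_0$ and $\delta$, and let $H$ be polynomial in $w$ and large enough for Theorem 3. Theorems 1 and 3 then identify the worst-case number of network evaluations, optimized over masking strategies and algorithms, as $e^{(2+o(1))W}$. The unconditional mask attains it. Mixed masking can still save computation on patterns that it covers well, which is consistent with the experiments of Ye and Chen (2025).

## 7 Conclusion and Discussion

Bounded cut information lets one diffusion model impute every pattern with essentially twice its own error. The cost is $e^{2W}$ up to polynomial factors, and this exponent is optimal.

The results have limits. The guarantees average over observed values, and they take the training error and a bound on $W$ as given. The polynomial factors are large, and we report no experiments. The information $W$ can grow linearly with $d$, as in the Gaussian example, where methods that use log-concavity may be much faster. Theorem 3 concerns black-box access and, for general strategies, long sequences. Finding a good tree from data and determining the optimal exponent for trees remain open.

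## Appendix A: Proofs of Proposition 1 and Lemma 1

### A.1 Proof of Proposition 1

Fix $S=[t]$.

(a) Summing over the values $y$ of the separating variable gives
$$
p(x)=\sum_y\mathbb P(y)\,p(x_S\mid y)\,p(x_{S^c}\mid y)\le p_S(x_S)\sum_yp(x_{S^c}\mid y).
$$
Take $a_S=p_S$, and let $b_S$ be the average of the densities in the last sum.

(b) Let $p_\beta$ be the density of $X$ restricted to the event that $Y$ stays in the cube. Keep only the restriction on $Y_{t+1}$, and bound the transition density from $Y_t$ to $Y_{t+1}$ by $C$. This gives $p_\beta\le C(2B)^kp_Sb_S$, where $b_S$ is the density of the future when $Y_{t+1}$ is uniform on the cube.

(c) Let $\varrho_i$ be the canonical correlations across the cut, so that its mutual information is $I_t=-\frac12\sum_i\log(1-\varrho_i^2)\le I$. In canonical coordinates,
$$
\iota:=\log\frac{p(X)}{p_S(X_S)p_{S^c}(X_{S^c})}=I_t+\tfrac12\sum_i\varrho_i(U_i^2-V_i^2),
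$$
where the $U_i,V_i$ are independent standard normals. For $0\le\lambda\le1$, convexity of $-\log(1-\cdot)$ gives
$$
\mathbb Ee^{\lambda(\iota-I_t)}=\prod_i(1-\lambda^2\varrho_i^2)^{-1/2}\le e^{\lambda^2I}.
$$
Put $L=\log(H/\beta)$ and $\lambda=\min\{1,\sqrt{L/I}\}$. Markov's inequality gives $\mathbb P(\iota>I+2\sqrt{IL}+L)\le e^{-L}$. Take a union bound over the cuts.

(d) Use $p'_\beta=p_\beta p'/p\le Cp_\beta$. Its missing mass is $\int(p-p_\beta)p'/p\le C\beta$. ∎

### A.2 Proof of Lemma 1

In this proof, start the forward chain at $X^0=X+\mathcal N(0,\sigma_0^2I)$, so that $X^k\sim p^{(k)}$. Also start the reverse chain from $p^{(K)}$. These two changes cost at most the first two terms of $\varepsilon_{\rm sched}$ in total variation.

Put $\gamma_k=\sigma_k^{-2}$, so that $\gamma_{k-1}-\gamma_k=\omega\gamma_k$. Let $e(\gamma)$ be the minimum mean square error for estimating $X$ under Gaussian noise of variance $1/\gamma$. It is nonincreasing and at most $D/\gamma$.

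Given $(X,X^k)$, the variable $X^{k-1}$ is Gaussian with mean $X^k+\Delta_k\gamma_k(X-X^k)$ and covariance $v_kI$. Hence, given $X^k$, it is an observation of $X$ with signal-to-noise ratio $\omega\gamma_k$.

We use the identity of Guo et al. (2005): for an input with finite second moment, the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error. It applies to the posterior given $X^k$, which has all moments. Thus
$$
I(X;X^0\mid X^K)=\sum_kI(X;X^{k-1}\mid X^k)=\tfrac12\int_{\gamma_K}^{\gamma_0}e(\gamma)\,d\gamma .
$$
Monotonicity of $e$ and summation by parts now give
$$
0\le\sum_k\omega\gamma_ke(\gamma_k)-2I(X;X^0\mid X^K)\le\omega\sum_k\gamma_k\big(e(\gamma_k)-e(\gamma_{k-1})\big)\le\omega D(1+K\omega).\tag{4}
$$

The model transition is the Gaussian above with $X$ replaced by the denoiser $\hat m_k=X^k+\sigma_k^2\hat{\mathbf s}_k(X^k)$. Its expected KL divergence from the true reverse transition is therefore
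$$
\tfrac12\omega\gamma_k\,\mathbb E\|X-\hat m_k\|^2-I(X;X^{k-1}\mid X^k).
$$
By Tweedie's formula,
$$
\mathbb E\|X-\hat m_k\|^2-e(\gamma_k)=\sigma_k^4\,\mathbb E\|\hat{\mathbf s}_k-\nabla\log p^{(k)}\|^2.\tag{5}
$$
Sum over $k$, and use (4) and $\omega\sigma_k^2\le2\Delta_k$. The KL divergence between the path laws is at most $\varepsilon_{\rm score}^2+\frac12\omega D(1+K\omega)$. Pinsker's inequality finishes the proof. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

**Step 1: The law of a new atom.** Fix the atom $h$ chosen in step 2(a). By symmetry among the completions in step 2(b), the pair $(z_{S^c},c)$ has law
$$
J\,\ell_{S^c}(z)\,\frac{\ell_S(z)}{\ell_S(z)+c}\;dz_{S^c}\,\mathcal L_h(dc),
$$
where $\mathcal L_h$ is the law of $c$ in the reference experiment.

Substitute $\ell_S\ell_{S^c}=\ell_T\ell_{T^c}$. The factor $\ell_{T^c}$ is the density of a completion of $u$. Therefore $(u,c,z^{(1)},\dots,z^{(J)})$ has density
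$$
\frac{J\,\ell_T(z^{(1)})}{\ell_S(z^{(1)})+c}
$$
with respect to $du_{T\setminus S}\,d\mathbb P_u$. Under $\mathbb P_u$ the paths $z^{(l)}$ are exchangeable, and $\varphi$ is symmetric in them. Averaging over the distinguished index gives, for every $\Phi\ge0$,
$$
\mathbb E[\Phi(u,\varphi)\mid h]=\int\mathbb E_u[\varphi\,\Phi(u,\varphi)]\,du_{T\setminus S}.\tag{6}
$$

**Step 2: Unbiasedness.** Given all the $\psi_i$, the quantity $\mu'(G)$ is the average of $N$ independent copies of $Y=VG(u)/(\psi_i\varphi)$. The selection probability $w_i\psi_i/V$ cancels $V/\psi_i$, and (6) cancels $1/\varphi$. So the conditional mean of $Y$ is $\mu^+(G)$ for every $G\ge0$.

**Step 3: Fluctuations.** Write $Y=Y'+Y''$, where $Y''=Y\mathbf 1\{\psi_i\varphi<\frac14\eta^2a_T(u)\}$. The same cancellations, followed by averaging over $\psi_i$, give $\mathbb EY''=\mu^+(G\theta)$.

Since $G\le Ca_T$, we have $Y'\le4CV/\eta^2$. The conditional variance of $Y'$ is thus at most $4CV\mu^+(G)/\eta^2$. Center both parts conditionally on the $\psi_i$ to obtain
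$$
\mathbb E|\mu'(G)-\mu^+(G)|\le2\,\mathbb EY''+\mathbb E\sqrt{\frac{4CV\mu^+(G)}{N\eta^2}} .
$$
Apply Jensen's inequality and $\mathbb EV=\mu(q_S)$. ∎

### B.2 Proof of Lemma 3

Write $A=e^W$, $h=z_S$ and $u=z_T$. We discard events of total mass $6\eta$ under $g(z)\,dz\,d\mathbb P_u$, and bound $\psi\varphi$ on the remainder.

**Step 1: Compare $b_U$ with the completion density.** For $U\in\{S,T\}$, the bound $g\le q$ and (2) give
$$
\int g\,\mathbf 1\{\ell_{U^c}<\eta b_U\}\,dz\le\eta\int\ell_U(z)\,b_U(z_{U^c})\,dz=\eta .
$$
Let $g'$ be $g$ with these two sets removed. This discards mass at most $2\eta$. Define $\chi_U=g'/\ell_{U^c}$. Then
$$
0\le\chi_U(z)\le\min\{\ell_U(z),\;Aa_U(z_U)/\eta\},\qquad\chi_T=\ell_{T\setminus S}\,\chi_S.\tag{7}
$$

**Step 2: Bound two averages from below.** Let $\bar\chi_S$ be the average of $\chi_S$ over the batch defining $\psi$. Let $\bar\chi_T$ be the average of $\chi_T$ over $z^{(1)},\dots,z^{(J)}$. The mean of $\bar\chi_U$ is $g'_U(z_U)$, and by (7) its variance is at most $Aa_Ug'_U/(\eta J)$. Where $g'_U>0$, Chebyshev's inequality gives
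$$
\mathbb P_u\big(\bar\chi_U<g'_U/2\big)\le\frac{4Aa_U}{\eta Jg'_U}.
$$
The integral of this bound against $g'$ is at most $4A/(\eta J)\le\eta/2$. Discard both events, which have total mass at most $\eta$.

**Step 3: Discard small marginals.** Put $\Xi=(Aa_S(h)/\eta+c)/J>0$. Since $\mathbb E_uc=(J-1)q_S(h)$, we have $\int\mathbb E\,\Xi\,dh\le2$. The event $\{g'_S(h)<\eta\Xi\}$ therefore has mass
$$
\int\mathbb E\big[g'_S(h)\,\mathbf 1\{g'_S(h)<\eta\Xi\}\big]\,dh\le2\eta .
$$
Likewise, $\{g'_T(u)<\eta a_T(u)\}$ has mass at most $\eta$. Discard both.

**Step 4: Multiply.** On the remainder, $\psi\ge\bar\chi_S\ge g'_S(h)/2\ge\eta\Xi/2$.

Every $z^{(l)}$ agrees with $h$ on $S$, and the map $x\mapsto x/(x+c)$ is increasing. So (7) gives, at each $z^{(l)}$,
$$
\frac{\ell_T}{\ell_S+c}=\ell_{T\setminus S}\,\frac{\ell_S}{\ell_S+c}\ge\ell_{T\setminus S}\,\frac{\chi_S}{\chi_S+c}\ge\frac{\chi_T}{J\Xi}.
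$$
Summing over $l$ yields $\varphi\ge\bar\chi_T/\Xi\ge\eta a_T(u)/(2\Xi)$. Hence $\psi\varphi\ge\frac14\eta^2a_T(u)$ outside mass $2\eta+\eta+3\eta=6\eta$. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Proof of Theorems 1 and 2

We first specify the tree algorithm, which draws $y$ as in Algorithm 1.

- An observed leaf $j$ has the pool $\delta_{y_j}$.
- A missing leaf applies Grow to the unit mass, with $(S,T)=(\emptyset,\{j\})$.
- An internal node takes the product of its children's pools. Unless it is the root, it then applies Grow with $S=T$ equal to that node.

The output is drawn from the root pool as in step 3 of Algorithm 1.

Pools have at most $N$ atoms in Algorithm 1 and at most $N^2$ in the tree algorithm. The costs are $O(HNJ)$ and $O(HN^2J)$ passes, as claimed. In both algorithms the calls of Grow come from a list of at most $2H$ pairs $(S,T)$ that does not depend on $M$. Each pair is used at most once, and only when $T\setminus S\subseteq M$.

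**Step 1: Isolate the common part of the data and the model.** Define
$$
g(z)=\min\Big\{p_\beta(x^0)\prod_jr(z_j),\;q(z)\Big\}.
$$
Then $g\le\min\{\bar p,q\}$ and $\int(\bar p-g)\le\beta+\varepsilon$.

Multiply $a_U$ and $b_U$ by the factors $r(z_j)$ of their own frames, keeping the same names. They become probability densities on paths, and $g\le e^Wa_Ub_U$ for every cut in use. For the trivial cuts $\emptyset$ and $[H]$, take the two factors to be $1$ and $\bar p$.

**Step 2: Average over patterns.** Given $(M,y)$, let $\lambda$ be the product of $\delta_y$ with Lebesgue measure on the paths of $M$. Let $\lambda_U$ be its factor on the frames in $U$. Define
$$
\langle\Phi\rangle=\sum_M\int\rho(M\mid y)\,\Phi(M,y)\,dy,
$$
where $\rho$ is evaluated at the initial values of the paths $y$. Under MAR, every $F\ge0$ that does not depend on $M$ satisfies
$$
\langle\lambda(F)\rangle=\int\sum_M\rho(M\mid x^0)\,F(z)\,dz=\int F .\tag{8}
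$$
Below, $\mathbb E$ averages over the algorithm with $(M,y)$ fixed. Pools on disjoint subtrees are independent. By Lemma 2 and induction, every pool on a set $U$ has mean $\lambda_U$.

**Step 3: Bound the effect of one call.** At each stage, take the product of the current pools with the factor of $\lambda$ on the untouched frames. This measure starts as $\lambda$ and ends as the final pool $\hat\mu$. Only calls of Grow change it.

A call changes it from $\mu^+\otimes\nu$ to $\mu'\otimes\nu$, where $\nu$ is independent of $(\mu,\mu')$ and has mean $\lambda_{T^c}$. Let $\Delta$ be the resulting change in the integral of $g$, with $\Delta=0$ if the call is not made. Then
$$
\mathbb E|\Delta|\le\int\mathbb E\,\big|\mu'(g(\cdot,f))-\mu^+(g(\cdot,f))\big|\;\lambda_{T^c}(df).
$$
Apply Lemma 2 with $C=e^Wb_T(f)$. By (3), $4e^W/(N\eta^2)\le\eta^2$. Cauchy–Schwarz over $\mu$ and $f$ gives
$$
\mathbb E|\Delta|\le2\lambda(g\theta)+\eta\sqrt{\lambda_S(q_S)\,\lambda_{T^c}(b_T)}\,\sqrt{\lambda(g)} .
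$$

Fix any probability density $a_0$ on the paths of $T\setminus S$. When the call is made, these frames are missing, so
$$
\lambda_S(q_S)\,\lambda_{T^c}(b_T)=\lambda(q_S\otimes a_0\otimes b_T).
$$
Neither this product density nor $\theta$ depends on $M$. Equation (8), Cauchy–Schwarz and Lemma 3 therefore give $\langle\mathbb E|\Delta|\rangle\le12\eta+\eta$.

Sum over the at most $2H$ pairs. Since $\hat\mu(g)$ has mean $\lambda(g)$,
$$
\big\langle\mathbb E(\lambda(g)-\hat\mu(g))_+\big\rangle=\tfrac12\big\langle\mathbb E|\lambda(g)-\hat\mu(g)|\big\rangle\le13H\eta=\delta.\tag{9}
$$

**Step 4: Normalize.** The pair $(M,y)$ has density $\rho(M\mid y)\lambda(\bar p)$. Given this pair, the true path has law $\bar p\,d\lambda/\lambda(\bar p)$, and its $x_M^0$-marginal is $P(\cdot\mid x_O)$. Let $\hat\Pi$ be the law of the selected atom. Data processing and convexity of total variation give
$$
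\mathrm{Err}\le\Big\langle\sup_B\big[\lambda(\bar p\mathbf 1_B)-\lambda(\bar p)\hat\Pi(B)\big]\Big\rangle .
$$

For every measurable set $B$,
$$
\lambda(\bar p)\,\frac{\hat\mu(q\mathbf 1_B)}{\hat\mu(q)}\ge\hat\mu(q\mathbf 1_B)-\big(\hat\mu(q)-\lambda(\bar p)\big)_+ .
$$
Take expectations, and use $\mathbb E\hat\mu=\lambda$ and (8). This gives
$$
\mathrm{Err}\le\int(\bar p-q)_++\big\langle\mathbb E(\hat\mu(q)-\lambda(\bar p))_+\big\rangle=\varepsilon+\big\langle\mathbb E(\lambda(\bar p)-\hat\mu(q))_+\big\rangle .
$$
The equality holds because $\langle\mathbb E\hat\mu(q)\rangle=\langle\lambda(\bar p)\rangle=1$. Finally, $g\le\min\{\bar p,q\}$ implies
$$
(\lambda(\bar p)-\hat\mu(q))_+\le\lambda(\bar p-g)+(\lambda(g)-\hat\mu(g))_+ .
$$
Step 1, (8) and (9) now give $\mathrm{Err}\le2\varepsilon+\beta+\delta$. Lemma 1 gives the bound in terms of the score error.

For a fixed pattern, process each gap $\{s+1,\dots,t\}$ with the pair $([s],[t])$. There are $m$ pairs, and the same proof applies. ∎

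### C.2 Proof of Corollary 1

Fix $(M,x_O)$. The output law is absolutely continuous because $\mathbb E\hat\mu=\lambda$, so the distances have no ties almost surely. By exchangeability, one further output would lie in $\widehat{\mathcal{CR}}$ with probability $\lceil(1-\alpha)(Z+1)\rceil/(Z+1)$.

The true $X_M$ is conditionally independent of the region and, under MAR, has law $P(\cdot\mid x_O)$. Substituting it for the further output changes the probability by at most $\mathrm{TV}(P(\cdot\mid x_O),\hat P(\cdot\mid M,x_O))$. Average over $(M,X_O)$ and apply Theorem 1. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Choose a frame.** Call a pattern *bad for $t$* if $t$ is its first or last observed frame. Each pattern is bad for at most two frames. Hence some $t^*\in\{2,\dots,H-1\}$ has bad patterns of total $\pi$-probability at most $2/(H-2)$. If $\pi$ hides every frame, this probability is zero. Set $M^*=[H]\setminus\{t^*\}$.

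**Step 2: Define the data.** The family is indexed by the permutations $F$ of $\{0,1\}^{2w}$. Draw a uniform key $s=(s_1,s_2)$ with $s_1,s_2\in\{0,1\}^w$. Given the key, all coordinates are independent and are drawn as follows.

- Each frame before $t^*$ encodes $s_1$ twice, and each frame after $t^*$ encodes $s_2$ twice. A zero bit is encoded by a uniform point of $[0,\frac14]$, and a one bit by a uniform point of $[\frac34,1]$.
- Frame $t^*$ equals $U+\zeta F(s)$. Here $1/\zeta$ is a large even integer, and each coordinate of $U$ is uniform on $\bigcup_{0\le i<1/(2\zeta)}[2i\zeta,(2i+1)\zeta)$.

All data lie in $[0,1]^D$. Frame $t^*$ reveals $F(s)$ exactly, through the parities of its cells of width $\zeta$. The two sides of the cut $[t]$ are independent given $s_1$ if $t<t^*$, and given $s_2$ otherwise. Proposition 1(a) proves (i).

**Step 3: Choose the schedule.** Every conditional law is a mixture of product laws whose one-dimensional densities have variation $O(1/\zeta)$. The first term of $\varepsilon_{\rm sched}$ is thus $O(D\sigma_0/\zeta)$, and the second is at most $\sqrt D/\sigma_K$.

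Below we take $1/\zeta$ polynomial in $D/\varepsilon_0$. We can then choose $1/\sigma_0$, $\sigma_K$, $1/\omega$ and $K$ polynomial in $D/\varepsilon_0$ so that $\varepsilon_{\rm sched}\le\varepsilon_0$. In particular, $\omega D(1+K\omega)\le1$.

**Step 4: Define the network.** We specify denoisers with values in the unit cube. By (5),
$$
\varepsilon_{\rm score}^2=\sum_k\Delta_k\sigma_k^{-4}\mathcal E_k,
$$
where $\mathcal E_k$ is the denoiser's mean square error in excess of the optimum. If a frame on either side of $t^*$ is observed, the network reads that half of the key by rounding the first such frame. Fix a threshold $\sigma_*\le1$. There are three cases.

*Frame $t^*$ is observed.* Use the exact denoiser given the other observed frames. It does not depend on $F$. If the pattern is not bad, those frames reveal the whole key, and the error is zero.

If the pattern is bad, the mean of $\mathcal E_k$ is the reduction in minimum mean square error from learning the key. Condition on the other observed frames, and apply (4) to $X_M$ both with and without knowledge of $s$. Since $\Delta_k\sigma_k^{-4}\le\omega\gamma_k$, the mean of $\varepsilon_{\rm score}^2$ is at most
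$$
2I(X_M;X_M^0\mid X_M^K)-2I(X_M;X_M^0\mid X_M^K,s)+1=2I(s;X_M^0\mid X_M^K)+1 .
$$
This is at most $4w\log2+1\le4w$. Bad patterns therefore contribute at most $8w/(H-2)\le\varepsilon_0^2/2$. They contribute nothing when $\pi$ hides every frame.

*Frame $t^*$ is missing and $\sigma_k\le\sigma_*$.* Estimate each unknown half of the key by rounding one noisy frame on its side. Such a frame exists because $1<t^*<H$. Evaluate $F$ at the estimated key, and use the exact denoiser for that key.

The key is wrong with probability at most $d\,e^{-1/(32\sigma_k^2)}$. Squared errors are at most $D$, and knowing the key can only lower the optimal error. Hence $\mathcal E_k\le D^2e^{-1/(32\sigma_k^2)}$. The function $\sigma^{-4}e^{-1/(32\sigma^2)}$ is bounded, so these levels contribute $O(D^2\sigma_*^2)$.

*Frame $t^*$ is missing and $\sigma_k>\sigma_*$.* Let $X'$ be $X$ with frame $t^*$ replaced by $U$. Use the exact conditional denoiser for $X'_M$, which does not depend on $F$.

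We have $\|X-X'\|\le\zeta\sqrt d$. Given $(X,X')$, their noisy versions are thus within total variation $\zeta\sqrt d/\sigma_k$. For any denoiser with values in the cube, the mean square errors for $X_M$ and $X'_M$ differ by at most
$$
2\sqrt D\,\zeta\sqrt d+D\zeta\sqrt d/\sigma_k\le3D^2\zeta/\sigma_* .
$$
Applying this to both optimal denoisers gives $\mathcal E_k\le6D^2\zeta/\sigma_*$. Over these levels,
$$
\sum\Delta_k\sigma_k^{-4}\le\sum(\gamma_{k-1}-\gamma_k)\le2/\sigma_*^2,
$$
so they contribute at most $12D^2\zeta/\sigma_*^3$.

Take $\sigma_*=c_0\varepsilon_0/D$ for a small absolute constant $c_0$, and take the largest admissible $\zeta\le\varepsilon_0^2\sigma_*^3/(48D^2)$. The last two cases then contribute at most $\varepsilon_0^2/2$ together. This proves (ii).

**Step 5: Reduce from permutation inversion.** On every input, one network evaluation can be simulated with at most one evaluation of $F$.

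Draw $F$ uniformly. Then $F(s)$ is uniform and independent of $F$, and the observed frame depends on $F$ only through this value. Under the true conditional law, rounding the first and last frames recovers $s$ almost surely. An algorithm with $\mathrm{Err}\le1/2$ for every $F$ therefore finds the preimage of $F(s)$ with probability at least $1/2$.

Count its answer as one further evaluation of $F$. Until the preimage is found, it is uniform among the points not yet evaluated. The success probability is thus at most $(Q+1)/4^w$. Since $4^w=e^{2W}$, this proves (iii). ∎
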